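\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,pgfplots}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\S}{\mathsf{S}}
\newcommand{\SF}{\mathsf{S}^{(F)}}
\newcommand{\SSl}{\mathsf{S}^{(S)}}
\newcommand{\Smax}{\mathsf{S}_{\max}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dt}{\mathsf{D}_{\mathrm{Tx}}}
\newcommand{\Dr}{\mathsf{D}_{\mathrm{Rx}}}
\newcommand{\mt}{\mu_{\mathrm{Tx}}}
\newcommand{\mr}{\mu_{\mathrm{Rx}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Two-Sided Conferencing and Multiple Delay Classes in Wyner's Soft-Handoff Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
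\maketitle

\begin{abstract}
Wyner's \textit{soft-handoff} network is studied when ``slow'' messages can use conferencing at both the transmitters and the receivers, while ``fast'' messages can use neither. The per-user multiplexing gain region is determined for all conferencing prelogs, all numbers of rounds, and every nonzero cross gain. In the limit of many users, the region of average rates is found to within a gap that depends only on the cross gain and the numbers of rounds. For any number of delay classes with nested deadlines, the multiplexing gain region is determined when the smaller prelog does not exceed an explicit threshold, and in particular when only one side confers.
\end{abstract}

\section{Introduction}
Cooperation between neighbouring nodes removes interference, but each round of cooperation takes time. A network that carries urgent and non-urgent data can thus offer cooperation only to the latter, and one would like to know how much total rate this restriction costs. Related questions were studied for fading channels in \cite{CSS} and for cooperation links that may be absent in \cite{HS}. For the soft-handoff version of Wyner's model \cite{Wyner}, Wigger, Timo and Shamai \cite{WTS} bounded the multiplexing gain of non-urgent data when conferencing is limited in rate and in the number of rounds.

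Nikbakht, Wigger and Shamai \cite{NWS} added ``fast'' messages, which must bypass the conferences. They found the multiplexing gain region when only the receivers or only the transmitters confer, and proposed two-sided conferencing as an open direction. The best bounds that we know for the two-sided problem are in their later works \cite{NWS-ITW,NWS-Ent}. These bounds meet in special cases, for large conferencing prelogs or for a range of low to moderate ``fast'' multiplexing gains. Other topologies and random user activity are treated in \cite{NWS-CoMP,NWSGP}.

We solve the two-sided problem for all prelogs and all numbers of rounds. The result follows from inner and outer bounds on the average rates, which hold at every power and which differ by a bounded number of bits when the number of users grows. The main ingredient is a linear code that couples different time slots. It creates ``fast'' symbols without any additional conferencing. We then allow an arbitrary number of delay classes with nested deadlines. For this model we give an outer bound, and show that it is tight when one of the two prelogs is zero or sufficiently small. It is also tight at all points whose sum multiplexing gain equals $1/2$ plus the two prelogs.

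With two classes, the cost of urgency is governed by the weaker conference. Each unit of its prelog lets two more units of ``fast'' multiplexing gain be carried at a given sum multiplexing gain, up to the limit $1/2$. If the two prelogs are equal, the largest ``fast'' multiplexing gain and the largest sum multiplexing gain are always achievable together.

\section{Problem Setup}\label{sec:setup}
The model combines the two setups of \cite{NWS}. There are $K$ transmitter (Tx) and receiver (Rx) pairs, and at time $t$ Rx~$k$ observes
\begin{equation}
Y_{k,t}=X_{k,t}+\alpha X_{k-1,t}+Z_{k,t}.
\end{equation}
All signals are real, $\alpha\neq0$ is fixed, $X_{0,t}=0$, and the noises are independent standard Gaussians. Over the blocklength $n$, the inputs satisfy $\frac1n\sum_t X_{k,t}^2\le P$ almost surely. Logarithms are to base $2$, $x^+:=\max\{x,0\}$, and
\begin{equation}
C:=\tfrac12\log(1+P).
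\end{equation}

User $k$ has a ``fast'' message $M_k^{(F)}$ of rate $R_k^{(F)}$ and a ``slow'' message $M_k^{(S)}$ of rate $R_k^{(S)}$. The messages are uniform, mutually independent, and independent of the noises.

The transmitters first confer for $\Dt\ge1$ rounds. In round $r$, Tx~$k$ sends a discrete message $T^{(r)}_{k\to\tilde k}$ to each neighbour $\tilde k\in\{k-1,k+1\}$. It is a function of $M_k^{(S)}$ and of what Tx~$k$ received in earlier rounds. The input $X_k^n$ is then a function of $M_k^{(F)}$, $M_k^{(S)}$, and all conferencing messages received by Tx~$k$.

Rx~$k$ must decode $M_k^{(F)}$ from $Y_k^n$ alone. The receivers then confer for $\Dr\ge1$ rounds. The discrete message $Q^{(r)}_{k\to\tilde k}$ is a function of $Y_k^n$ and of what Rx~$k$ received before round $r$. Finally, Rx~$k$ decodes $M_k^{(S)}$ from all its observations. Every directed link obeys
\begin{equation}
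\sum_{r}H\big(T^{(r)}_{k\to\tilde k}\big)\le n\mt C,\quad
\sum_{r}H\big(Q^{(r)}_{k\to\tilde k}\big)\le n\mr C,
\end{equation}
where $\mt,\mr\ge0$ are the \emph{conferencing prelogs}. A side that does not confer has prelog $0$. We write $\D:=\Dt+\Dr$.

\begin{definition}
The \emph{capacity region} $\mathcal{C}_K(P)$ is the closure of the set of average rates
\[
\big(R^{(F)},R^{(S)}\big)=\frac1K\sum_{k=1}^K\big(R_k^{(F)},R_k^{(S)}\big)
\]
for which the probability that any message is decoded incorrectly can be made to vanish as $n\to\infty$.
\end{definition}

\begin{definition}
The \emph{multiplexing gain region} $\cS^\star$ is the closure of the set of limits
\[
\big(\SF,\SSl\big)=\lim_{K\to\infty}\lim_{P\to\infty}\frac{\mathbf{R}_K(P)}{C},\qquad \mathbf{R}_K(P)\in\mathcal{C}_K(P).
\]
\end{definition}

\section{Main Results}\label{sec:results}
Define
\begin{align}
\Smax:=\min\Big\{&\frac12+\mt+\mr,\ \frac{2\Dr+1+2\mt}{2\Dr+2},\nonumber\\
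&\ \frac{2\Dt+1+2\mr}{2\Dt+2},\ \frac{2\D+1}{2\D+2}\Big\},\label{eq:smax}
\end{align}
and let $\cS$ be the polygon of nonnegative pairs $(\SF,\SSl)$ with
\begin{subequations}\label{eq:region}
\begin{align}
\SF&\le\tfrac12,\label{eq:r1}\\
2\SF+\SSl&\le1+2\min\{\mt,\mr\},\label{eq:r2}\\
\SF+\SSl&\le\Smax.\label{eq:r3}
\end{align}
\end{subequations}

We begin with an inner bound. It starts from the interference cancellation chains of \cite{WTS}, which build on ideas of Ntranos, Maddah-Ali and Caire. A symbol in a receiver chain can be chosen at the last moment, but is decoded late. A symbol in a transmitter chain is needed early, but can be read off a channel output at once. Neither is ``fast''. We run shifted copies of the chains in different time slots, so that each user owns symbols of both kinds, say $x$ and $w$. A change of coordinates then adds $\epsilon x$ to the output that carried $w$, and alters no other output. The transmitter chooses $x$ so that $w+\epsilon x$ equals a ``fast'' symbol. The receiver reads this symbol immediately, and obtains $w$ once its conference has revealed $x$. Neither conference sends anything extra.

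\begin{theorem}[Capacity Inner Bound]\label{thm:inner}
There is a constant $c_1$, depending only on $\alpha$, $\Dt$ and $\Dr$, such that for all $K$, $P$, $\mt$ and $\mr$,
\begin{equation}
\mathcal{C}_K(P)\supseteq\Big(1-\frac{2\D+2}{K}\Big)^{+}(C-c_1)^+\cdot\cS.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:inner}.
\end{IEEEproof}

\begin{theorem}[Capacity Outer Bound]\label{thm:outer}
Let $c_2:=\frac12+\log(1+|\alpha|)+\big|\log|\alpha|\big|$. For all $K$, $P$, $\mt$ and $\mr$,
\begin{equation}\label{eq:outer}
\mathcal{C}_K(P)\subseteq\Big(1+\frac{4\D+4}{K}\Big)(C+c_2)\cdot\cS.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:outer}.
\end{IEEEproof}

Since $\cS\subseteq[0,1]^2$, in the limit $K\to\infty$ the two bounds are within $c_1+c_2$ bits in each rate, uniformly in the power and in the prelogs.

\begin{theorem}[Multiplexing Gain]\label{thm:mg}
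For every $\alpha\ne0$, all $\mt,\mr\ge0$ and all $\Dt,\Dr\ge1$, the region $\cS^\star$ equals the polygon $\cS$ in \eqref{eq:region}.
\end{theorem}
\begin{IEEEproof}
Divide the bounds in Theorems~\ref{thm:inner} and \ref{thm:outer} by $C$, and let $P\to\infty$ and then $K\to\infty$.
\end{IEEEproof}

For $\mt=0$ or $\mr=0$, Theorem~\ref{thm:mg} reduces to \cite[Theorems~3 and 4]{NWS}. Achievability of $\Smax$ with ``slow'' messages alone is \cite[Theorem~2]{WTS}, and the first and last terms of \eqref{eq:smax} are the upper bounds of \cite[Theorem~1]{WTS}. Bound \eqref{eq:r1} is also known \cite{NWS-ITW,NWS-Ent}. Our main contribution to the two-class problem is the tradeoff \eqref{eq:r2} and the achievability of the whole polygon. If only the total $\D$ is prescribed, as in \cite{NWS-Ent}, the theorem applies to each choice of $(\Dt,\Dr)$.

Fig.~\ref{fig:region} shows three ways of dividing the same total prelog. They yield the same largest sum, but differ widely in how much of it can be ``fast''.

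\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=8.4cm,height=6.2cm,xlabel={$\SF$},ylabel={$\SSl$},
xmin=0,xmax=0.55,ymin=0,ymax=1,legend pos=south west,
legend style={font=\footnotesize},tick label style={font=\small}]
\addplot[black,thick] coordinates {(0,0.9)(0.5,0.4)(0.5,0)};
\addplot[black,thick,dashed] coordinates {(0,0.9)(0.3,0.6)(0.5,0.2)(0.5,0)};
\addplot[black,thick,dotted] coordinates {(0,0.9)(0.1,0.8)(0.5,0)};
\legend{{$(0.2,0.2)$},{$(0.1,0.3)$},{$(0,0.4)$}}
\end{axis}
\end{tikzpicture}
\caption{The region $\cS^\star$ for $\Dt=\Dr=4$ and three pairs $(\mt,\mr)$.}
\label{fig:region}
\end{figure}

\begin{remark}
The pair $(\frac12,\Smax-\frac12)$ is achievable if and only if $\Smax\le\frac12+2\min\{\mt,\mr\}$. This holds whenever $\mt=\mr$.
\end{remark}

\begin{remark}
The pair $(\frac12,\frac{\D}{2\D+2})$ has the largest ``fast'' multiplexing gain and the largest sum that $\D$ rounds permit. It is achievable if and only if
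\[
\mt\ge\frac{\max\{\Dt,\D/2\}}{2\D+2},\qquad
\mr\ge\frac{\max\{\Dr,\D/2\}}{2\D+2}.
\]
\end{remark}

\section{Multiple Delay Classes}\label{sec:classes}
Now let each user have independent messages of classes $\ell=0,\ldots,\Lambda$, where $\Lambda\ge1$. A class-$\ell$ message reaches its transmitter when $u_\ell$ rounds of the transmitter conference remain. It must be decoded after $v_\ell$ rounds of the receiver conference. The deadlines are \emph{nested}:
\begin{align*}
0&=u_0\le u_1\le\cdots\le u_\Lambda\le\Dt,\\
0&=v_0\le v_1\le\cdots\le v_\Lambda\le\Dr.
\end{align*}
So class $0$ is ``fast''; it may have rate zero. The multiplexing gains $\S_0,\ldots,\S_\Lambda$ are defined as in Section~\ref{sec:setup}. Put
\[
\Sigma_\ell:=\S_0+\cdots+\S_\ell,\quad g:=1-\Sigma_\Lambda,\quad \delta:=\min\{u_1,v_1\}.
\]

\begin{theorem}[Multiple Delay Classes]\label{thm:classes}
Every achievable tuple satisfies $\S_0\le\frac12$, $\Sigma_\Lambda\le\Smax$, and, for $\ell=0,\ldots,\Lambda$,
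\begin{subequations}\label{eq:classes}
\begin{align}
\Sigma_\ell&\le(2v_\ell+1)g+2\mt,\label{eq:cv}\\
\Sigma_\ell&\le(2u_\ell+1)g+2\mr.\label{eq:cu}
\end{align}
\end{subequations}
A nonnegative tuple that satisfies all these conditions is achievable if, in addition,
\begin{enumerate}
\item[(i)] $\min\{\mt,\mr\}\le\delta g$, or
\item[(ii)] $\Sigma_\Lambda=\frac12+\mt+\mr$.
\end{enumerate}
In particular, the conditions describe the entire multiplexing gain region when $\min\{\mt,\mr\}\le\delta(1-\Smax)$, and thus when only one side confers.
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:proofclasses}.
\end{IEEEproof}

\begin{remark}
With receiver conferencing only, the region is given by $\Sigma_\Lambda\le\frac12+\mr$ and
\[
\Sigma_\ell\le(2v_\ell+1)(1-\Sigma_\Lambda),\qquad \ell=0,\ldots,\Lambda.
\]
The bounds $2\SF+\SSl\le1$ and $\SF+\SSl\le\frac{2\Dr+1}{2\Dr+2}$ of \cite{NWS} are the two extreme members of this family, with $v_\ell=0$ and $v_\ell=\Dr$.
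\end{remark}

\section{Proof of Theorem~\ref{thm:inner}}\label{sec:inner}

\subsection{Linear schemes}
We first consider $N$ uses of the noiseless network
\[
\mathbf{Y}_k=\mathbf{X}_k+\alpha\mathbf{X}_{k-1}\in\mathbb{R}^N,\qquad k\in\mathbb{Z}.
\]
In a \emph{linear scheme}, each user has the same number of real \emph{data symbols}. Each conferencing symbol and each channel input is a real number that depends linearly on what its sender holds at that time. Rx~$k$ recovers the data symbols of user $k$ exactly by linear operations. All coefficients are periodic in $k$.

A data symbol has \emph{type} $(u,v)$ if it is not used before the last $u$ transmitter rounds and is recovered after at most $v$ receiver rounds. Symbols of type $(0,0)$ are called ``fast''. The \emph{load} of a directed link is the number of symbols sent over it.

\begin{lemma}[From symbols to rates]\label{lem:rates}
For each linear scheme there is a constant $c$, independent of $K$ and $P$, with the following property. If $C>c$, then in the Gaussian network every data symbol of the users $\D+2,\ldots,K-\D-1$ can reliably carry any rate up to $C-c$ bits per run of the scheme, within the deadlines given by its type. All inputs are at most $\sqrt P$ in magnitude, and every conferencing symbol has entropy at most $\frac12\log P$.
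\end{lemma}
\begin{IEEEproof}
Set the data of all other users to zero. A data symbol affects only nodes within distance $\D+1$. Hence the nodes outside $\{1,\ldots,K\}$ hold only zeros and can be removed.

Now add the channel noise, and round each conferencing symbol to the nearest integer before it is sent. Each input, each rounded symbol, and each estimation error $\hat w-w$ is a linear combination of data symbols, rounding errors and noises. Inputs contain no noise terms, and estimation errors contain no data terms. By periodicity, and because the number of rounds is fixed, the absolute values of the coefficients in each combination sum to at most a constant $\Gamma\ge1$.

Restrict the data symbols to $[-A,A]$, where $A:=\sqrt P/(5\Gamma)$. For large enough $c$, $C>c$ implies $A\ge1$. Whatever the data, the inputs are then bounded by $\Gamma A\le\sqrt P$. By Minkowski's inequality, estimation errors have second moment at most $\Gamma^2$, and conferencing symbols at most $\Gamma^2A^2$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$ \cite{CT}. The entropy of a conferencing symbol is therefore at most $\frac12\log(25\Gamma^2A^2)=\frac12\log P$.

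Run many copies of the scheme in parallel. For each data symbol, draw an independent codebook with i.i.d.\ entries uniform on $[-A,A]$, and decode from the sequence of estimates of this symbol alone. Over the ensemble, the pairs $(w,\hat w)$ are i.i.d.\ across runs, and
\[
I(w;\hat w)\ge\log(2A)-\tfrac12\log(2\pi e\Gamma^2)>C-c
\]
for a suitable $c$. Random coding and a union bound give codebooks with vanishing error probability. The power and entropy bounds hold for every choice of codebooks.
\end{IEEEproof}

The next lemma is the usual reciprocity of linear networks.

\begin{lemma}[Duality]\label{lem:dual}
A linear scheme with $(\Dt,\Dr)$ rounds yields one with $(\Dr,\Dt)$ rounds and the same $N$, in which the transmitter and receiver loads are exchanged and each type $(u,v)$ becomes $(v,u)$.
\end{lemma}
\begin{IEEEproof}
Represent the scheme as an acyclic signal-flow graph with one edge for each conferencing symbol. The gain from a data symbol to an estimate is the sum, over all paths, of the products of the edge weights. Reversing all edges transposes the matrix of these gains, which is the identity. In the reversed graph, receivers act as transmitters and vice versa, and the rounds occur in the opposite order. A symbol that left the graph after $v$ rounds now enters it with $v$ rounds to go, and conversely. Relabelling $k$ as $-k$ restores the direction of the cross links.
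\end{IEEEproof}

Joint coding over parallel interference channels is known to be useful in other settings \cite{CJ}. Here it lets us reshape the direct links. Write $\mathbf{x}=(x^1,\ldots,x^N)$, and let $\Pi$ be the cyclic shift $\Pi\mathbf{x}=(x^N,x^1,\ldots,x^{N-1})$.

\begin{lemma}[Change of coordinates]\label{lem:coord}
Let $\mathsf{H}$ be any real $N\times N$ matrix. For some $\epsilon\ne0$, local linear maps that are periodic in $k$ turn the noiseless network into
\begin{equation}\label{eq:coord}
\tilde{\mathbf{y}}_k=(\mathsf{I}+\epsilon\mathsf{H})\mathbf{x}_k-\Pi\mathbf{x}_{k-1}
\end{equation}
for all inputs with $x_k^N=0$.
\end{lemma}
\begin{IEEEproof}
We use the pole placement theorem \cite{Kailath}. It states that if $\mathsf{V}$ is a real $N\times N$ matrix and the rows $\mathbf{e}^{\top}\mathsf{V}^r$, $0\le r<N$, are linearly independent, then a real vector $\mathbf{b}$ can be chosen to give $\mathsf{V}+\mathbf{b}\mathbf{e}^{\top}$ any monic real characteristic polynomial of degree $N$.

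Let $\mathbf{e}$ be the last unit vector and $\mathsf{V}:=-\alpha\Pi^{-1}(\mathsf{I}+\epsilon\mathsf{H})$. For $\epsilon=0$ the rows above are nonzero multiples of distinct unit vectors. They thus remain independent for some small $\epsilon\neq0$. Choose $\mathsf{W}=\mathsf{V}+\mathbf{b}\mathbf{e}^{\top}$ with characteristic polynomial $z^N-1$, so that $\mathsf{W}^N=\mathsf{I}$.

Tx~$k$ sends $\mathbf{X}_k=\mathsf{W}^k\mathbf{x}_k$, and Rx~$k$ forms
\[
\tilde{\mathbf{y}}_k=-\alpha^{-1}\Pi\mathsf{W}^{1-k}\mathbf{Y}_k
=-\alpha^{-1}\Pi\mathsf{W}\mathbf{x}_k-\Pi\mathbf{x}_{k-1}.
\]
As $x_k^N=0$, we have $\mathsf{W}\mathbf{x}_k=\mathsf{V}\mathbf{x}_k$, which gives \eqref{eq:coord}.
\end{IEEEproof}

\subsection{The basic construction}
Fix integers $0\le j\le i$ with $j\le\Dt$ and $i\le\Dr$. Let
\begin{align*}
L&:=i+j+1,\qquad N:=2L,\\
\cR&:=\{1,\ldots,i\}\cup\{N-i,\ldots,N-1\},\\
\cT&:=\{i+1,\ldots,L-1\}\cup\{L+1,\ldots,L+j\}.
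\end{align*}
Since $N-i=L+j+1$, the sets $\cR$, $\cT$ and $\{L\}$ partition $\{1,\ldots,N-1\}$. Fix also a set $\cE$ of at most $i-j$ \emph{even} elements of $\cR$, with $\cE=\emptyset$ if $j=0$.

Call the positions in $\{0,N\}\cup\cT\cup\cE$ \emph{shared}, and the other positions in $\{0,\ldots,N\}$ \emph{free}. Define the following subsets of $\{1,\ldots,N\}$:
\begin{align*}
\cI_1&:=\{m\colon m-1\text{ is shared and }m\text{ is free}\},\\
\cI_2&:=\{m\colon m-1\text{ and }m\text{ are shared}\},\\
\cI_3&:=\{m\colon m-1\text{ and }m\text{ are free}\}.
\end{align*}
With $N_F:=2j+1+|\cE|\le N/2$, we have
\[
|\cI_1|+|\cI_2|=N_F\le N-N_F=|\cI_1|+|\cI_3|.
\]
So there is an injection $\phi\colon\cI_2\to\cI_3$.

Set $x_k^0=x_k^N=0$ and $y_k^m:=x_k^m-x_{k-1}^{m-1}$. By Lemma~\ref{lem:coord}, we may assume that Rx~$k$ observes, for $m=1,\ldots,N$,
\begin{equation}\label{eq:coupled}
\tilde y_k^m=\begin{cases}y_k^m+\epsilon x_k^{\phi(m)},&m\in\cI_2,\\ y_k^m,&m\notin\cI_2.\end{cases}
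\end{equation}

\underline{\emph{Transmitter conferencing:}} User $k$ has a data symbol $w_k^m$ for each $m\in\cT\cup\cE$. If $j\ge1$, Tx~$k$ computes
\begin{subequations}\label{eq:txchain}
\begin{align}
x_k^{i+1}&=w_k^{i+1},\label{eq:t1}\\
x_k^m&=w_k^m+x_{k-1}^{m-1},&&i+1<m<L,\label{eq:t2}\\
x_{k-1}^{L+j}&=w_k^{L+j},\label{eq:t3}\\
x_{k-1}^m&=w_k^m+x_k^{m+1},&&L<m<L+j.\label{eq:t4}
\end{align}
\end{subequations}
It sends \eqref{eq:t1}--\eqref{eq:t2} to the right and \eqref{eq:t3}--\eqref{eq:t4} to the left. Position $m$ is sent in round $\Dt+1-|m-L|$. The neighbour's symbol required in \eqref{eq:t2} or \eqref{eq:t4} has thus arrived one round earlier, and $w_k^m$ is used only in the last $|m-L|$ rounds.

The positions $m\in\cE$ are handled in the last round, in one of two ways. In the \emph{right version}, Tx~$k$ sends $x_k^m:=w_k^m$ to Tx~$(k+1)$. In the \emph{left version}, it sends $x_{k-1}^m:=w_k^m$ to Tx~$(k-1)$. After the conference, Tx~$k$ knows $x_k^m$ and $x_{k-1}^m$ for all shared $m$. No free input has been used so far.

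\underline{\emph{Encoding:}} User $k$ has a ``fast'' symbol $F_k^m$ for each $m\in\cI_1\cup\cI_2$, and a further data symbol $w_k^m$ for each $m\in\cI_3\setminus\phi(\cI_2)$. It sets its free inputs to
\begin{subequations}
\begin{align}
x_k^m&=F_k^m+x_{k-1}^{m-1},&&m\in\cI_1,\label{eq:e1}\\
x_k^{\phi(m)}&=(F_k^m-y_k^m)/\epsilon,&&m\in\cI_2,\label{eq:e2}\\
x_k^m&=w_k^m,&&m\in\cI_3\setminus\phi(\cI_2).\label{eq:e3}
\end{align}
\end{subequations}
The right-hand sides involve only the user's own data and inputs at shared positions, so Tx~$k$ knows them. Step \eqref{eq:e1} is the precancellation used for ``fast'' messages in \cite{NWS-ITW,NWS-Ent,NWS-CoMP}. Step \eqref{eq:e2} exploits the coupling in \eqref{eq:coupled}.

\underline{\emph{Decoding:}} For $m\in\cI_1\cup\cI_2$, Rx~$k$ observes $\tilde y_k^m=F_k^m$. It thus obtains all ``fast'' symbols without conferencing. In round $r=1,\ldots,i$, it sends
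\begin{subequations}\label{eq:rxchain}
\begin{align}
x_k^r&=y_k^r+x_{k-1}^{r-1}&&\text{to the right},\\
x_{k-1}^{N-r}&=x_k^{N-r+1}-y_k^{N-r+1}&&\text{to the left}.
\end{align}
\end{subequations}
The inputs on the right-hand sides are zero for $r=1$, and were otherwise received in round $r-1$. The outputs that are used have index $m\le i$ or $m>N-i$. For such $m$, one of $m-1$ and $m$ is an odd element of $\cR$, and so is free. Hence $m\notin\cI_2$, and $y_k^m$ is observed directly.

After round $i$, Rx~$k$ knows $x_k^m$ and $x_{k-1}^m$ for all $m\in\cR$. This gives all symbols $w_k^m$ with $m\in\cR$, in either version. If $j=0$, then $\cI_2=\emptyset$, and the only remaining input is $x_k^L=y_k^L+x_{k-1}^i$. If $j\ge1$, then $L\in\cI_1$ and $\cI_3\subseteq\cR$. Rx~$k$ can therefore subtract the terms $\epsilon x_k^{\phi(m)}$ in \eqref{eq:coupled} and learn every $y_k^m$. By \eqref{eq:txchain}, it then recovers
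\begin{subequations}\label{eq:dec}
\begin{align}
w_k^{i+1}&=y_k^{i+1}+x_{k-1}^i,\\
w_k^m&=y_k^m,&&i+1<m<L,\\
w_k^{L+j}&=x_k^{N-i}-y_k^{N-i},\\
w_k^m&=-y_k^{m+1},&&L<m<L+j.
\end{align}
\end{subequations}

\underline{\emph{Analysis:}} Each user conveys $N-1$ data symbols in $N$ channel uses, and $N_F$ of them are ``fast''. The receiver load is $i$ in each direction. The transmitter load is $j+|\cE|$ in one direction and $j$ in the other.

\subsection{Scheme 1: No additional conferencing}
Take $\cE=\emptyset$. The loads are $j$ and $i$, and
\[
\cI_2=\{i+1+h,\ N-i-h\colon 1\le h<j\}.
\]
Choose
\[
\phi(i+1+h)=i+1-h,\qquad\phi(N-i-h)=N-i+h.
\]

We record the types of the symbols for later use. Neither $i+1$ nor $N-i$ lies in $\cI_2$. So for $0\le h<i$, Rx~$k$ knows $x_k^{i+1-h}$ and $x_k^{N-i+h}$ after round $i-h$. If $h\ge j$, these two inputs are data symbols by \eqref{eq:e3}, and have type $(0,i-h)$. If $h<j$, then by \eqref{eq:coupled} and \eqref{eq:dec} they reveal $w_k^{i+1+h}$ and $w_k^{L+j-h}$, which thus have type $(j-h,i-h)$. In summary, Scheme~1 has $2j+1$ ``fast'' symbols and two symbols of each type
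\begin{equation}\label{eq:types}
\big((j-h)^+,\,i-h\big),\qquad h=0,\ldots,i-1.
\end{equation}

\subsection{Scheme 2: Additional conferencing on the weaker side}
Let $j\ge1$. The set $\cR$ has $2\lfloor i/2\rfloor\ge i-j$ even elements, so we can take $|\cE|=i-j$. This gives $i+j+1$ ``fast'' symbols. Using the right and left versions equally often, the average transmitter load is $j+(i-j)/2$ in each direction. The receiver load remains $i$.

\subsection{Time-sharing}\label{sec:ts}
Let $(\SF,\SSl)\in\cS$ and $g:=1-\SF-\SSl$, which is positive. We may assume $g\le\frac12$, since otherwise $\SSl$ can be raised to $\frac12-\SF$ without leaving $\cS$. Define
\[
\bar\theta:=\min\{\mt,\Dt g\},\qquad\bar\rho:=\min\{\mr,\Dr g\}.
\]
The four bounds contained in \eqref{eq:r3} say exactly that $\bar\theta+\bar\rho\ge\frac12-g$. By Lemma~\ref{lem:dual} and the symmetry of $\cS$, we may assume $\bar\theta\le\bar\rho$. Put
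\[
\theta:=\min\big\{\bar\theta,\tfrac12(\tfrac12-g)\big\},\qquad\rho:=\tfrac12-g-\theta.
\]
Then
\begin{equation}\label{eq:loads}
0\le\theta\le\rho,\quad\theta\le\bar\theta,\quad\rho\le\bar\rho,\quad g+\theta+\rho=\tfrac12.
\end{equation}

Let $U$ be uniform on $[0,1)$, and let $p(i,j)$ be the distribution of
\begin{equation}\label{eq:round}
i=\lfloor\rho/g+U\rfloor,\qquad j=\lfloor\theta/g+U\rfloor.
\end{equation}
These integers satisfy $j\le i$, $j\le\Dt$ and $i\le\Dr$, and their means are $\rho/g$ and $\theta/g$. For each $(i,j)$, run Scheme~1 $\lfloor ng\,p(i,j)\rfloor$ times. This fits into $n$ channel uses, because $g\,\mathbb{E}[N]=2(\rho+\theta+g)=1$. As $n\to\infty$, each user conveys $1-g$ symbols per channel use, of which $g+2\theta$ are ``fast''. The loads per channel use are $\theta\le\mt$ and $\rho\le\mr$. This suffices if $\SF\le g+2\theta$, because ``fast'' symbols can also carry ``slow'' data.

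Suppose that $\SF>g+2\theta$. By \eqref{eq:r1}, $\theta<\frac12(\frac12-g)$, so $\theta=\bar\theta$. By \eqref{eq:r2}, $\SF\le g+2\mt$, so $\theta<\mt$. Hence $\theta=\Dt g$, and every run has $j=\Dt\ge1$. For each $(i,j)$, replace Scheme~1 by Scheme~2 in the fraction
\[
\beta:=\frac{\SF-g-2\theta}{\rho-\theta}
\]
of the runs. We have $0<\beta\le1$, because $\rho-\theta=\frac12-g-2\theta$. The number of ``fast'' symbols per channel use becomes $g+2\theta+\beta(\rho-\theta)=\SF$, and the transmitter load becomes
\[
\theta+\tfrac12\beta(\rho-\theta)=\tfrac12(\SF-g)\le\mt.
\]
The receiver load and the total number of symbols are unchanged.

All schemes used here, including their duals, come from a finite list that depends only on $\alpha$, $\Dt$ and $\Dr$. Let $c_1$ be the largest of their constants in Lemma~\ref{lem:rates}. That lemma now proves Theorem~\ref{thm:inner}.

\section{Proof of Theorem~\ref{thm:outer}}\label{sec:outer}
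As in the genie-aided bounds of \cite{LLSW,WTS}, we delete some of the outputs and show that a decoder with side information can reconstruct them up to noise.

Fix a sequence of codes with vanishing error probability and average sum-rate $R_\Sigma$. Fix $d\in\{1,\ldots,\D+1\}$ and a shift $\tau\in\{0,\ldots,2d-1\}$, and let $q:=\lceil K/(2d)\rceil+1$. Add $\tau$ dummy users on the left, and enough on the right to reach $2dq\le K+4d$ users. Dummy users have no messages, send zero, and do not confer. Renumber the users as $1,\ldots,2dq$, and define
\[
\cA:=\{2d,4d,\ldots,2qd\},\quad\cB:=\{d,3d,\ldots,(2q-1)d\}.
\]
Let $\mathbf{M}$ denote all messages, $\mathbf{X}_{\cA}$ the inputs in $\cA$, $\mathbf{Y}_{\cB}$ the outputs in $\cB$, and $\mathbf{Y}'$ all other outputs. Call a discrete random variable $G$ \emph{sufficient} if some function of $(\mathbf{Y}',G)$ equals $\mathbf{X}_{\cA}$ whenever the code makes no decoding error.

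\begin{lemma}\label{lem:genie}
If $G$ is sufficient, then
\begin{equation}\label{eq:genie}
nKR_\Sigma\le nq(2d-1)(C+c_2)+H(G)+o(n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
All decisions are functions of the outputs. By Fano's inequality and the chain rule,
\begin{align}
nKR_\Sigma&\le I(\mathbf{M};\mathbf{Y}')+H(\mathbf{X}_{\cA}|\mathbf{Y}')\nonumber\\
&\quad+I(\mathbf{M};\mathbf{Y}_{\cB}|\mathbf{Y}',\mathbf{X}_{\cA})+o(n).\label{eq:three}
\end{align}
Each output has average power at most $1+(1+|\alpha|)^2P$. So the first term is at most $nq(2d-1)(C+\log(1+|\alpha|))$.

The tuple $\mathbf{X}_{\cA}$ is a function of $\mathbf{M}$, and takes at most $2^{nKR_\Sigma}$ values. By sufficiency and Fano's inequality, the second term is at most $H(G)+o(n)$.

For the third term, let $k\in\cB$. A telescoping sum gives
\begin{align*}
\sum_{m=1-d}^{d}(-\alpha)^{-m}Y_{k+m}^n
&=(-\alpha)^{-d}X_{k+d}^n-(-\alpha)^{d}X_{k-d}^n\\
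&\quad+\sum_{m=1-d}^{d}(-\alpha)^{-m}Z_{k+m}^n.
\end{align*}
Both $k-d$ and $k+d$ lie in $\cA\cup\{0\}$, and all outputs on the left except $Y_k^n$ belong to $\mathbf{Y}'$. Thus $Y_k^n$ differs from a function of $(\mathbf{Y}',\mathbf{X}_{\cA})$ by a Gaussian sequence of variance $\sigma^2:=\sum_{m=1-d}^d\alpha^{-2m}$. Given also $\mathbf{M}$, the differential entropy of $\mathbf{Y}_{\cB}$ is that of its noises. The third term is therefore at most $\frac{nq}2\log\sigma^2$. Finally,
\begin{align*}
\tfrac12\log\sigma^2&\le\tfrac12\log(2d)+d\big|\log|\alpha|\big|\\
&\le(2d-1)\big(\tfrac12+\big|\log|\alpha|\big|\big).
\end{align*}
Inserting the three bounds into \eqref{eq:three} proves the lemma.
\end{IEEEproof}

Let $\mathbf{T}$ consist of all conferencing messages that enter the transmitters in $\cA$, and $\mathbf{Q}$ of all those that leave the receivers in $\cB$. Then
\begin{equation}\label{eq:TQ}
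H(\mathbf{T})\le2qn\mt C,\qquad H(\mathbf{Q})\le2qn\mr C.
\end{equation}
We use four facts, which follow from the model by induction over the rounds.
\begin{enumerate}
\item[(a)] A decision that Rx~$k$ makes after $v$ rounds depends only on outputs within distance $v$ of $k$.
\item[(b)] A message that is available for the last $u$ transmitter rounds affects only inputs within distance $u$ of its user.
\item[(c)] $\mathbf{T}$ and the messages of the users in $\cA$ determine $\mathbf{X}_{\cA}$.
\item[(d)] $\mathbf{Q}$ and $\mathbf{Y}'$ determine all decisions of the receivers outside $\cB$.
\end{enumerate}

Let $\mathbf{M}^{(S)}_{\cA}$ and $\mathbf{M}^{(S)}_{\cB}$ be the ``slow'' messages in $\cA$ and $\cB$. Table~\ref{tab:genies} lists seven choices of $d$ and $G$. We check that each is sufficient, assuming that no decoding error occurs.
\begin{itemize}
\item In rows 1 and 2, the ``fast'' messages in $\cA$ are decoded from $\mathbf{Y}'$. In row 1, $G$ contains all ``slow'' messages, and (b) applies. In row 2, (c) applies.
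\item In rows 3, 4 and 6, fact (d) gives all messages outside $\cB$. In row 3, only the ``fast'' messages in $\cB$ are then missing, and they do not affect $\mathbf{X}_{\cA}$. In row 4, (c) applies. In row 6, no message in $\cB$ affects $\mathbf{X}_{\cA}$, by (b).
\item In row 5, fact (a) gives all messages in $\cA$, and (c) applies.
\item In row 7, each user within distance $\Dt$ of $\cA$ is at distance more than $\Dr$ from $\cB$. Fact (a) gives its messages, and (b) applies.
\end{itemize}

\begin{table}[t]
\caption{Side information $G$ and its cost $\gamma$ in \eqref{eq:master}}
\label{tab:genies}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Row&$d$&$G$&$\gamma$\\\hline
1&$1$&$\mathbf{M}^{(S)}_{\cA},\ \mathbf{M}^{(S)}_{\cB}$&$2s$\\
2&$1$&$\mathbf{M}^{(S)}_{\cA},\ \mathbf{T}$&$s+2\mt$\\
3&$1$&$\mathbf{M}^{(S)}_{\cB},\ \mathbf{Q}$&$s+2\mr$\\
4&$1$&$\mathbf{T},\ \mathbf{Q}$&$2\mt+2\mr$\\
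5&$\Dr+1$&$\mathbf{T}$&$2\mt$\\
6&$\Dt+1$&$\mathbf{Q}$&$2\mr$\\
7&$\D+1$&none&$0$
\end{tabular}
\end{table}

Let $\lambda$ be the factor that multiplies $\cS$ in \eqref{eq:outer}, and put $(f,s):=(R^{(F)},R^{(S)})/\lambda$. Sum \eqref{eq:genie} over the $2d$ shifts, divide by $nK\lambda$, and let $n\to\infty$. Each original user lies in $\cA$ for exactly one shift and in $\cB$ for exactly one shift. Using \eqref{eq:TQ} and $2dq(C+c_2)\le K\lambda$, we obtain
\begin{equation}\label{eq:master}
2d(f+s)\le2d-1+\gamma,
\end{equation}
with $\gamma$ as in the table. Row 1 gives \eqref{eq:r1}, rows 2 and 3 give \eqref{eq:r2}, and rows 4--7 give \eqref{eq:r3}. So $(f,s)\in\cS$, which proves Theorem~\ref{thm:outer}.

\section{Proof of Theorem~\ref{thm:classes}}\label{sec:proofclasses}

\subsection{Direct Part}
We have $g\ge1-\Smax>0$. If $g\ge\frac12$, Scheme~1 with $i=j=0$ suffices, since it conveys one ``fast'' symbol in two channel uses without conferencing. So let $g<\frac12$. By Lemma~\ref{lem:dual}, assume $\mt\le\mr$. Put
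\[
\theta:=\min\big\{\mt,\tfrac12(\tfrac12-g)\big\},\qquad\rho:=\tfrac12-g-\theta.
\]
Since $\frac12-g\le\mt+\mr$, we have $\theta\le\rho\le\mr$. We claim that for every $\ell$,
\begin{equation}\label{eq:claim}
\Sigma_\ell\le1-g-2\max\{\theta-u_\ell g,\ \rho-v_\ell g,\ 0\}.
\end{equation}
The right-hand side equals
\[
\min\{(2u_\ell+1)g+2\rho,\ (2v_\ell+1)g+2\theta,\ 1-g\}.
\]

In case (ii), $\theta=\mt$ and $\rho=\mr$, so \eqref{eq:claim} follows from \eqref{eq:classes}.

Consider case (i). For $\ell=0$, the right-hand side is $g+2\theta=\min\{g+2\mt,\frac12\}$, which is at least $\S_0$. For $\ell\ge1$, we have $\theta\le\mt\le\delta g\le u_\ell g$, so the first entry of the maximum can be dropped. If $\theta=\mt$, the claim then follows from \eqref{eq:cv}. Otherwise $\rho=\theta\le\delta g\le v_\ell g$, and the maximum is zero. This proves \eqref{eq:claim}.

For $\ell=\Lambda$, \eqref{eq:claim} gives $\theta\le\Dt g$ and $\rho\le\Dr g$. Hence \eqref{eq:loads} holds, and we can time-share Scheme~1 according to \eqref{eq:round}. By \eqref{eq:types}, all but $2\max\{j-u_\ell,i-v_\ell,0\}$ symbols of a run meet the deadlines of class $\ell$. Because $i$ and $j$ are rounded with the same $U$,
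\begin{align*}
&\max\{j-u_\ell,\ i-v_\ell,\ 0\}\\
&\qquad=\big\lfloor\max\{\theta/g-u_\ell,\ \rho/g-v_\ell,\ 0\}+U\big\rfloor.
\end{align*}
Taking expectations shows that the number of symbols per channel use that meet these deadlines is the right-hand side of \eqref{eq:claim}.

These sets of symbols increase with $\ell$, because the deadlines are nested. We assign symbols to the classes in the order $0,1,\ldots,\Lambda$. By \eqref{eq:claim}, at least $\S_\ell$ suitable symbols per channel use remain when class $\ell$ is reached. Lemma~\ref{lem:rates} completes the direct part.

\subsection{Converse}
Merging the classes $1,\ldots,\Lambda$ into one ``slow'' message and applying Theorem~\ref{thm:mg} gives $\S_0\le\frac12$ and $\Sigma_\Lambda\le\Smax$.

Lemma~\ref{lem:genie} and facts (a)--(d) hold for any number of classes. Take $d=v_\ell+1$, and let $G$ consist of $\mathbf{T}$ and the messages of classes above $\ell$ in $\cA$. The other messages in $\cA$ are decoded from $\mathbf{Y}'$ by (a), so $G$ is sufficient by (c). Summing over the shifts as in \eqref{eq:master}, and letting $P$ and then $K$ tend to infinity, yields
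\[
(2v_\ell+2)\Sigma_\Lambda\le2v_\ell+1+2\mt+\Sigma_\Lambda-\Sigma_\ell.
\]
This is \eqref{eq:cv}.

Next take $d=u_\ell+1$, and let $G$ consist of $\mathbf{Q}$ and the messages of classes above $\ell$ in $\cB$. Fact (d) gives all messages outside $\cB$. By (b), the remaining messages in $\cB$ do not affect $\mathbf{X}_{\cA}$. So $G$ is sufficient, and the same calculation gives \eqref{eq:cu}.

The last statement of the theorem follows from case (i) and $g\ge1-\Smax$.

\section{Conclusion}
We determined the multiplexing gain region of ``fast'' and ``slow'' messages in the soft-handoff network with conferencing on both sides. The one-sided bound $2\SF+\SSl\le1$ of \cite{NWS} is relaxed by exactly twice the smaller prelog, and coding across time slots achieves the resulting region. The same code handles any number of nested delay classes, and is optimal under either condition of Theorem~\ref{thm:classes}. With three or more classes and two large prelogs, we have not determined the whole region. It also remains open whether the gap between Theorems~\ref{thm:inner} and \ref{thm:outer} can be made independent of the numbers of rounds.

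\end{document}
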